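\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}

\title[A short proof of an error estimate for Burgers' equation]{A short proof of the deep learning error estimate for viscous Burgers' equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akram, Gautam, Verma and Mohan showed that a neural network with loss at most $\varepsilon^2$ approximates the strong solution of the non-stationary viscous Burgers equation, in two or three dimensions, with squared energy error at most $C\varepsilon^2$. This article gives a short, self-contained proof. The boundary values of the network are lifted by an explicit boundary layer, and Hardy's inequality absorbs the interaction between the layer and the error. No auxiliary boundary value problem is solved. The resulting constant grows linearly, instead of exponentially, with the boundary values of the network. In two dimensions it can be taken independent of the network for $\varepsilon\le1$. An example with one neuron shows that this is impossible on the three-dimensional cube.
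\end{abstract}

\maketitle

\noindent\textbf{MSC Classification (2020).} 65N15 $\cdot$ 68T07 $\cdot$ 35K58 $\cdot$ 35B45.

\section{Introduction}

The viscous Burgers equation is the standard scalar model for the competition between quadratic transport and diffusion. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain, either convex or of class $C^2$, with boundary $\Gamma$. Fix $\nu,T>0$ and write
\[
Q=\Omega\times(0,T),\qquad \Sigma=\Gamma\times(0,T),\qquad D=\partial_{x_1}+\dots+\partial_{x_d}.
\]
For $u_0\in H_0^1(\Omega)$ and $f\in L^2(Q)$, we study the problem
\begin{equation}\label{eq:burg}
\partial_tu-\nu\Delta u+uDu=f\ \text{ in }Q,\qquad u=0\ \text{ on }\Sigma,\qquad u(0)=u_0\ \text{ in }\Omega .
\end{equation}

\subsection{Motivation}
Let $\mathcal F_N$ be the class of neural networks of complexity $N$ with a smooth activation function and an affine output layer. A physics-informed neural network (PINN) \cite{RPK} is an element $u_N\in\mathcal F_N$ trained to make a loss small. Here the loss is
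\begin{align*}
\Lc(u_N)={}&\|\partial_tu_N-\nu\Delta u_N+u_NDu_N-f\|_{L^2(Q)}^2\\
&+\|u_N|_\Sigma\|_{H^{\frac12,\frac14}(\Sigma)}^2+\|u_N(0)-u_0\|_{L^2(\Omega)}^2 ,
\end{align*}
and errors are measured by
\[
\Ec(w)=\sup_{t\in[0,T]}\|w(t)\|_{L^2(\Omega)}^2+\nu\int_0^T\|\nabla w(t)\|_{L^2(\Omega)}^2\,dt .
\]
The main theorem of Akram, Gautam, Verma and Mohan \cite[Theorem 5.1]{AGVM} asserts that, for the strong solution $u$ of \eqref{eq:burg},
\begin{equation}\label{eq:target}
\Lc(u_N)\le\varepsilon^2\quad\Longrightarrow\quad \Ec(u-u_N)\le C\varepsilon^2 .
\end{equation}

The difficulty is that $u_N$ need not vanish on $\Sigma$. One must subtract a lifting $z$ of its boundary values from the error, and the energy identity for the remainder $v$ then contains the term $\int_\Omega zvDv$. We choose $z$ smaller than a small multiple of $1/\operatorname{dist}(x,\Gamma)$. By Hardy's inequality, the viscosity then absorbs this term, however large the boundary values are.

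\subsection{Literature survey}
Biswas, Tian and Ulusoy \cite{BTU} bounded the error of a network in terms of its loss for elliptic equations and for the two-dimensional Navier--Stokes equations, with a constraint or a penalty on the size of the network. De Ryck, Jagtap and Mishra \cite{DJM} analyzed PINNs for the periodic Navier--Stokes equations. Linear parabolic problems are treated in \cite{MK,ZMM}.

The closest work is \cite{AGVM}, which contains the only earlier proof of \eqref{eq:target} that we know. There the lifting solves a heat equation with non-homogeneous boundary data, and the theory of Lions and Magenes \cite{LM} is invoked at two levels of regularity. The convective terms are estimated by dimension-dependent interpolation inequalities, and norms of the lifting that the loss does not control enter the Gronwall exponent. We keep the outline of that proof: lift, test, and apply Gronwall's inequality.

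The ideas behind our lifting are classical. Combining a thin boundary layer with Hardy's inequality is Hopf's device for the Navier--Stokes equations; see \cite{Hopf} and \cite[Chapter II, \S1]{Temam}. That such a layer has an energy cost cubic in the boundary velocity is familiar from Doering and Constantin \cite{DC}. Extending a function by averaging at the scale of the distance to the boundary goes back to Gagliardo \cite{Gag}, and is done without charts by Jonsson and Wallin \cite{JW}. We combine these ideas in one formula, in which the thickness of the layer depends on the local boundary value.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A short proof.} The proof of \eqref{eq:target} consists of Lemma~\ref{lem:lift} and one energy estimate (Theorem~\ref{thm:main}). It uses the Hardy and Sobolev inequalities, needs no theory of non-homogeneous parabolic problems, and is the same for $d=2$ and $d=3$.

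\item \textbf{A sharper estimate.} What we prove is
\[
\Ec(u-u_N)\le C_0\Big(\Lc(u_N)+\int_\Sigma|u_N|^3\Big),
\]
with $C_0$ independent of the network. This gives \eqref{eq:target} under the hypotheses of \cite{AGVM}, with a weaker dependence on the network (Remark~\ref{rem:compare}).

\item \textbf{Sharpness.} For $d=3$ the cubic term can in general be neither dropped nor replaced by a lower power (Proposition~\ref{prop:ex}).
\end{itemize}
The strong solution is part of the hypothesis of \eqref{eq:target}. For completeness we also construct it in a few lines, so no result of \cite{AGVM} is used. The stationary problem and the approximation theorems of \cite{AGVM} are not discussed.

\section{Functional setting and mathematical framework}

\subsection{Functional setting}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and use the latter also for the pairing of $H^{-1}(\Omega)$ with $H^1_0(\Omega)$. Put $\delta(x)=\operatorname{dist}(x,\Gamma)$, so that $|\nabla\delta|\le1$. Unless stated otherwise, $C$ depends only on $\Omega$, $T$ and $\nu$, and $A\simeq B$ means $C^{-1}B\le A\le CB$.

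The domain is Lipschitz, so the surface measure on $\Gamma$ satisfies
\begin{equation}\label{eq:ahlfors}
|\Gamma\cap B(y,r)|\simeq r^{d-1}\qquad\text{for } y\in\Gamma,\ 0<r\le3\operatorname{diam}\Omega .
\end{equation}
On $H^{\frac12,\frac14}(\Sigma)=L^2(0,T;H^{1/2}(\Gamma))\cap H^{1/4}(0,T;L^2(\Gamma))$ we use the Sobolev--Slobodeckij norm
\begin{equation}\label{eq:norm}
\begin{aligned}
\|g\|_*^2=\int_\Sigma\bigg(g(y,s)^2&+\int_\Gamma\frac{|g(y,s)-g(y',s)|^2}{|y-y'|^d}\,dy'\\
&+\int_0^T\frac{|g(y,s)-g(y,s')|^2}{|s-s'|^{3/2}}\,ds'\bigg)\,dy\,ds .
\end{aligned}
\end{equation}
Defining $H^{1/2}(\Gamma)$ by traces of $H^1(\Omega)$, as in \cite{AGVM}, gives an equivalent norm \cite{Gag}.

\subsection{Some useful inequalities}

\begin{Lemma}[Hardy's inequality {\cite[\S1.4.4]{Gris}}]
There is $C_H=C_H(\Omega)$ such that
\begin{equation}\label{eq:hardy}
\|v/\delta\|\le C_H\|\nabla v\|\qquad\text{for all }v\in H_0^1(\Omega).
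\end{equation}
\end{Lemma}

\begin{Lemma}[Fractional Hardy and Sobolev inequalities {\cite[(1.3) and (1.8)]{FS}}]
For all $h\in H^{1/4}(\mathbb R)$,
\[
\int_{\mathbb R}\frac{h(s)^2}{|s|^{1/2}}\,ds+\|h\|_{L^4(\mathbb R)}^2\le C\|h\|_{H^{1/4}(\mathbb R)}^2 .
\]
\end{Lemma}

The function $h(s)=\|g(\cdot,s)\|_{L^2(\Gamma)}$ has $H^{1/4}(0,T)$-norm at most $\|g\|_*$. Extending it to $\mathbb R$ and translating, we get
\begin{equation}\label{eq:time}
\sup_{t\in[0,T]}\int_\Sigma\frac{g(y,s)^2}{|t-s|^{1/2}}\,dy\,ds+\|g\|_{L^4(0,T;L^2(\Gamma))}^2\le C\|g\|_*^2 .
\end{equation}

\section{Solvability and lifting of boundary data}

\subsection{Global solution}

\begin{Definition}[Strong solution]
A strong solution of \eqref{eq:burg} is an element of
\[
X=L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega))\subset C([0,T];H_0^1(\Omega))
\]
with initial value $u_0$ that satisfies the equation a.e.\ in $Q$.
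\end{Definition}

Since $H^2(\Omega)\subset L^\infty(\Omega)$, every strong solution satisfies
\begin{equation}\label{eq:K}
K:=\int_0^T\|u(t)\|_{L^\infty(\Omega)}^2\,dt\le C\|u\|_X^2<\infty .
\end{equation}
The error estimate depends on $u$ only through $K$. The next proposition is not needed for its proof; it shows that $u$ exists and that the data control $K$. It recovers \cite[Theorem 4.6]{AGVM}, and its a priori bound is the case $p=4$ of the $L^p$ estimate used there.

\begin{Proposition}\label{prop:exist}
Problem \eqref{eq:burg} has exactly one strong solution, and $\|u\|_X$ is bounded in terms of $\Omega$, $T$, $\nu$, $\|\nabla u_0\|$ and $\|f\|_{L^2(Q)}$.
\end{Proposition}

\begin{proof}
We use two standard facts. First, the heat equation with zero boundary values, initial value $u_0$ and source $F\in L^2(Q)$ has a unique solution in $X$, of norm at most $C(\|\nabla u_0\|+\|F\|_{L^2(Q)})$; see \cite[\S7.1]{Evans} and \cite[Chapters 2 and 3]{Gris}. Second, $X$ embeds compactly in $Y=C([0,T];L^4(\Omega))\cap L^2(0,T;W^{1,4}(\Omega))$ \cite[Corollary 4]{Simon}. Hence the map $S:Y\to Y$ that sends $\varphi$ to the solution with $F=f-\varphi D\varphi$ is continuous and compact.

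Suppose that $u=\theta Su$ with $0\le\theta\le1$. Testing the equation for $u$ with $u^3$ eliminates the convective term and gives
\[
\frac14\frac{d}{dt}\|u\|_{L^4}^4+\frac{3\nu}4\|\nabla(u^2)\|^2\le\|f\|\,\|u\|_{L^4}\|u^2\|_{L^4}\le C\|f\|\,\|u\|_{L^4}\|\nabla(u^2)\| .
\]
Thus $\frac{d}{dt}\|u\|_{L^4}^4\le C\|f\|^2\|u\|_{L^4}^2$, and $\sup_t\|u\|_{L^4}^2\le A^2:=\|u_0\|_{L^4}^2+C\|f\|_{L^2(Q)}^2$. Therefore
\[
\|u\|_X\le C\big(\|\nabla u_0\|+\|f\|_{L^2(Q)}+A\|\nabla u\|_{L^2(0,T;L^4(\Omega))}\big).
\]
Compactness of $H^2\subset W^{1,4}$ gives $\|\nabla u\|_{L^4}\le\eta\|u\|_{H^2}+C_\eta\|u\|_{L^4}$ for every $\eta>0$. Taking $\eta$ small bounds $\|u\|_X$ by the data, uniformly in $\theta$. By Schaefer's theorem \cite[\S9.2.2]{Evans}, $S$ has a fixed point.

If $u$ and $u+w$ are strong solutions, then $\frac12\frac d{dt}\|w\|^2+\nu\|\nabla w\|^2=(uw,Dw)$. So $w=0$ by \eqref{eq:K} and Gronwall's inequality.
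\end{proof}

\subsection{Lifting of non-homogeneous boundary data}

\begin{Lemma}\label{lem:lift}
Let $g$ be Lipschitz on $\overline\Sigma$ and let $\lambda>0$. There is a function $z\in C(\overline Q)$, locally Lipschitz in $\Omega\times[0,T]$, such that $z=g$ on $\Sigma$, $|z|\le1/(\lambda\delta)$ in $Q$, and
\begin{equation}\label{eq:lift}
\sup_{t\in[0,T]}\|z(t)\|^2+\int_Q\big(|\nabla z|^2+\delta^2|\partial_tz|^2+z^4\big)\le C\Big(\|g\|_*^2+\int_\Sigma|g|^3\Big),
\end{equation}
where $C=C(\Omega,T,\lambda)$.
\end{Lemma}

\begin{proof}
\textbf{Construction.} The boundary layer profile $\beta(r,a)=a/(1+\lambda r|a|)$ satisfies
\begin{equation}\label{eq:beta}
|\beta|\le\min\Big\{|a|,\frac1{\lambda r}\Big\},\qquad|\partial_a\beta|\le1,\qquad|\partial_r\beta|=\lambda\beta^2,\qquad\int_0^\infty\beta^4\,dr=\frac{|a|^3}{3\lambda}.
\end{equation}
For $(x,t)\in\Omega\times[0,T]$ and $\delta=\delta(x)$, consider the boundary patch
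\[
P=\{y\in\Gamma:|x-y|<2\delta\}\times\{s\in(0,T):|t-s|<\delta^2\}.
\]
By \eqref{eq:ahlfors}, its two factors have measures $\simeq\delta^{d-1}$ and $\simeq\delta^2$. Let $k(x,t;y,s)$ be the function
\[
\Big(2-\frac{|x-y|}{\delta}\Big)_+\Big(1-\frac{|t-s|}{\delta^2}\Big)_+
\]
divided by its integral over $(y,s)\in\Sigma$. That integral is $\simeq\delta^{d+1}$, because the function is at least $1/4$ when $|t-s|<\delta^2/2$ and $y$ is within $\delta/2$ of a boundary point nearest to $x$. Hence $k$ is locally Lipschitz in $(x,t)$, and
\begin{equation}\label{eq:k}
\int_\Sigma k\,dy\,ds=1,\qquad k+\delta|\nabla_xk|+\delta^2|\partial_tk|\le C\delta^{-d-1}\mathbf 1_P\quad\text{a.e.}
\end{equation}
Define
\begin{equation}\label{eq:z}
z(x,t)=\int_\Sigma k(x,t;y,s)\,\beta\big(\delta(x),g(y,s)\big)\,dy\,ds .
\end{equation}
Then $z$ is locally Lipschitz and $|z|\le1/(\lambda\delta)$. As $\delta\to0$, the diameter of $P$ tends to zero and $\beta(\delta,g)\to g$ uniformly. So $z$ extends continuously to $\overline Q$ with boundary value $g$.

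\smallskip\noindent
\textbf{Pointwise bounds.} Let $g_P$ be the mean of $g$ over $P$, and let $c=\beta(\delta,g_P)$. The derivatives of $k$ have integral zero over $\Sigma$, so a.e.\ in $Q$,
\[
\partial_tz=\int_\Sigma\partial_tk\,\big(\beta(\delta,g)-c\big),\qquad
\nabla z=\int_\Sigma\nabla_xk\,\big(\beta(\delta,g)-c\big)+\nabla\delta\int_\Sigma k\,\partial_r\beta(\delta,g).
\]
By \eqref{eq:beta}, \eqref{eq:k} and H\"older's inequality, $J:=|\nabla z|^2+\delta^2|\partial_tz|^2+z^4$ satisfies
\[
J\le C\delta^{-d-1}\int_P\big(\delta^{-2}|g-g_P|^2+\beta(\delta,g)^4\big).
\]
Now $\int_P|g-g_P|^2\le|P|^{-1}\int_P\int_P|g(y,s)-g(y',s')|^2$. Adding and subtracting $g(y',s)$, and using that $P$ is a product, we get $J\le C\delta^{-d-1}\int_PF(y,s,\delta)\,dy\,ds$, where
\begin{align*}
F(y,s,r)={}&r^{-d-1}\int_{\Gamma\cap\{|y-y'|<4r\}}|g(y,s)-g(y',s)|^2\,dy'\\
&+r^{-4}\int_{(0,T)\cap\{|s-s'|<2r^2\}}|g(y,s)-g(y,s')|^2\,ds'+\beta\big(r,g(y,s)\big)^4 .
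\end{align*}
Also $z^2\le C\delta^{-d-1}\int_Pg^2$. On $P$ the distance $r=|x-y|$ lies in $[\delta,2\delta]$, so we may replace $\delta$ by $r$ at the cost of a constant:
\begin{equation}\label{eq:point}
J\le C\int_\Sigma\mathbf 1_{\{|t-s|<r^2\}}\frac{F(y,s,r)}{r^{d+1}}\,dy\,ds,\qquad
z^2\le C\int_\Sigma\mathbf 1_{\{|t-s|<r^2\}}\frac{g(y,s)^2}{r^{d+1}}\,dy\,ds .
\end{equation}

\smallskip\noindent
\textbf{Integration.} Integrate the first bound over $Q$ and apply Fubini's theorem. The integral in $t$ contributes at most $2r^2$, and polar coordinates for $x$ about $y$ contribute $Cr^{d-1}dr$. Thus
\[
\int_QJ\le C\int_\Sigma\int_0^\infty F(y,s,r)\,dr\,dy\,ds\le C\Big(\|g\|_*^2+\int_\Sigma|g|^3\Big).
\]
In the last step, integration in $r$ turns the first two terms of $F$ into constant multiples of the two inner integrals in \eqref{eq:norm}, and the third into $|g|^3/(3\lambda)$. Finally, integrate the second bound in \eqref{eq:point} in $x$ alone. By \eqref{eq:time},
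\[
\|z(t)\|^2\le C\int_\Sigma g^2\int_{|t-s|^{1/2}}^\infty\frac{dr}{r^2}\,dy\,ds=C\int_\Sigma\frac{g^2}{|t-s|^{1/2}}\,dy\,ds\le C\|g\|_*^2 .\qedhere
\]
\end{proof}

\section{Error estimates for the non-stationary viscous Burgers equation}

We now prove \eqref{eq:target} and deduce the stability of the scheme. The only property of the network that we use is $u_N\in C^2(\overline Q)$.

\begin{Theorem}\label{thm:main}
Let $u_0\in H_0^1(\Omega)$ and $f\in L^2(Q)$, and let $u$ be the strong solution of \eqref{eq:burg}. There is a constant $C_0$, depending only on $\Omega$, $T$, $\nu$ and the number $K$ in \eqref{eq:K}, such that for every $N$ and every $u_N\in\mathcal F_N$,
\begin{equation}\label{eq:main}
\Ec(u-u_N)\le C_0\Big(\Lc(u_N)+\int_\Sigma|u_N|^3\Big).
\end{equation}
Moreover, if $\varepsilon>0$ and $\Lc(u_N)\le\varepsilon^2$, then
\begin{equation}\label{eq:main2}
\Ec(u-u_N)\le C_0(1+M)\,\varepsilon^2,\qquad\text{where } M=\|u_N\|_{L^2(0,T;L^\infty(\Gamma))}<\infty .
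\end{equation}
\end{Theorem}

\begin{proof}
Put $g=u_N|_\Sigma$ and $R=\partial_tu_N-\nu\Delta u_N+u_NDu_N-f$. The error $w=u_N-u$ satisfies
\begin{equation}\label{eq:w}
\partial_tw-\nu\Delta w+D\big(uw+\tfrac12w^2\big)=R .
\end{equation}
Let $z$ be the lifting of $g$ from Lemma~\ref{lem:lift} with $\lambda=2\sqrt d\,C_H/\nu$, and set $v=w-z$. Then $v\in L^2(0,T;H_0^1(\Omega))$. Hardy's inequality gives $\|\partial_tz\|_{H^{-1}(\Omega)}\le C_H\|\delta\,\partial_tz\|$, so $\partial_tv\in L^2(0,T;H^{-1}(\Omega))$ and we may test \eqref{eq:w} with $v$. Since $w^2=v^2+2zv+z^2$ and $(v^2,Dv)=0$,
\[
\frac12\frac d{dt}\|v\|^2+\nu\|\nabla v\|^2=(zv,Dv)+(R-\partial_tz,v)-\nu(\nabla z,\nabla v)+\big(uw+\tfrac12z^2,Dv\big).
\]
By \eqref{eq:hardy} and the choice of $\lambda$,
\[
|(zv,Dv)|\le\frac{\sqrt d}{\lambda}\,\|v/\delta\|\,\|\nabla v\|\le\frac\nu2\|\nabla v\|^2 .
\]
The remaining terms are at most $C\big(\|u\|_{L^\infty(\Omega)}\|v\|+G\big)\|\nabla v\|$, where
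\[
G=\|R\|+\|\delta\,\partial_tz\|+\|\nabla z\|+\|z^2\|+\|u\|_{L^\infty(\Omega)}\|z\| .
\]
Young's inequality therefore gives
\[
\frac d{dt}\|v\|^2+\frac\nu2\|\nabla v\|^2\le C\|u\|_{L^\infty(\Omega)}^2\|v\|^2+CG^2 ,
\]
and Gronwall's inequality gives $\Ec(v)\le Ce^{CK}\big(\|v(0)\|^2+\int_0^TG^2\,dt\big)$. By \eqref{eq:lift},
\[
\Ec(z)+\|v(0)\|^2+\int_0^TG^2\,dt\le C(1+K)\Big(\Lc(u_N)+\int_\Sigma|g|^3\Big).
\]
As $\Ec(w)\le2\Ec(v)+2\Ec(z)$, this proves \eqref{eq:main}. Finally, H\"older's inequality and \eqref{eq:time} give
\begin{equation}\label{eq:cubic}
\int_\Sigma|g|^3\le M\|g\|_{L^4(0,T;L^2(\Gamma))}^2\le CM\|g\|_*^2 ,
\end{equation}
and \eqref{eq:main2} follows after enlarging $C_0$.
\end{proof}

\begin{Remark}[The constant]\label{rem:compare}
Estimate \eqref{eq:main2} is \cite[Theorem 5.1]{AGVM}, with no additional hypothesis. The statement there does not say what $C$ depends on. Its proof produces the factor
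\[
\exp\Big(C\int_0^T\big(\|\nabla u\|^{\frac4{4-d}}+\|\nabla\zeta\|^{\frac4{4-d}}+\|\zeta\|_{L^\infty(\Omega)}^2\big)\,dt\Big),
\]
where $\zeta$ solves the heat equation with boundary values $-g$. Since $\|\zeta(t)\|_{L^\infty(\Omega)}\ge\|g(t)\|_{L^\infty(\Gamma)}$, this factor is at least $e^{CM^2}$. In \eqref{eq:main2} the network enters only through $1+M$.
\end{Remark}

\begin{Remark}[Two dimensions]\label{rem:2d}
For $d=2$ the dependence on the network can be removed. Here $\Gamma$ is a finite union of closed Lipschitz curves, and
\[
H^{\frac12,\frac14}(\Sigma)\subset H^{1/6}(0,T;H^{1/6}(\Gamma))\subset L^3(\Sigma).
\]
For the first inclusion, expand in a Fourier series in arc length and a cosine series in time, and use $j^{1/3}n^{1/3}\le j+n^{1/2}$ for $j,n\ge1$. The second is the one-dimensional embedding $H^{1/6}\subset L^3$ in each variable. Hence $\Lc(u_N)\le\varepsilon^2$ and \eqref{eq:main} imply $\Ec(u-u_N)\le CC_0(1+\varepsilon)\varepsilon^2$.
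\end{Remark}

\subsection{Stability}
The stability result \cite[Theorem 5.4]{AGVM} needs no further energy estimate.

\begin{Corollary}
For $i=1,2$, let $u_{N_i}\in\mathcal F_{N_i}$ have loss at most $\varepsilon^2$ for the data $(u_{i,0},f_i)\in H_0^1(\Omega)\times L^2(Q)$, and define $M_i$ as in \eqref{eq:main2}. Put $\rho^2=\|u_{1,0}-u_{2,0}\|^2+\|f_1-f_2\|_{L^2(Q)}^2$. Then
\[
\Ec(u_{N_1}-u_{N_2})\le CC_0\big((1+M_1+M_2)\varepsilon^2+\rho^2\big),
\]
where $C_0$ is the constant of Theorem~\ref{thm:main} for $(u_{1,0},f_1)$.
\end{Corollary}

\begin{proof}
Both networks have loss at most $2\varepsilon^2+2\rho^2$ for the data $(u_{1,0},f_1)$. Compare each with the solution for these data by \eqref{eq:main}, and bound the cubic terms by \eqref{eq:cubic}.
\end{proof}

\section{An example in three dimensions}

Remark~\ref{rem:2d} does not extend to $d=3$. The reason is that the classical viscous shock \cite{Bat} is a $\tanh$ network with one neuron. We let a strong shock enter a cube through a corner just before time $T$.

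\begin{Proposition}\label{prop:ex}
Let $\Omega=(0,1)^3$, $u_0=0$ and $f=0$, so that $u=0$. There are $\tanh$ networks $U_n$ with one hidden neuron such that
\[
\Lc(U_n)\to0,\qquad\int_\Sigma|U_n|^p\to0\ \text{ for }1\le p<3,\qquad\text{but}\qquad\|U_n(T)\|^2\ge\tfrac23\nu^2 .
\]
\end{Proposition}

\begin{proof}
Let $\phi=1-\tanh$ and $a=n^3$, and define
\[
U_n=2\nu a\,\phi(\theta),\qquad\theta=a(x_1+x_2+x_3)+6\nu a^2(T-t)-n .
\]
The residual is $6\nu^2a^3(2\phi\phi'-2\phi'-\phi'')=0$. Since $0<\phi(\theta)\le2e^{-2\theta}$, we have $U_n(0)\to0$ uniformly. At time $T$ we have $U_n\ge2\nu n^3$ on the simplex $x_1+x_2+x_3<n^{-2}$, whose volume is $n^{-6}/6$. This gives the lower bound.

A linear change of variables on each face shows that, for $\psi\ge0$,
\[
\int_\Sigma\psi(\theta)\le Ca^{-4}\int_0^\infty r^2\psi(r-n)\,dr .
\]
The last integral is $O(n^3)$ for $\psi=\phi^p$ and $O(n^2)$ for $\psi=(\phi')^2$. Consequently
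\[
\int_\Sigma U_n^p\le Cn^{3p-9}\quad(1\le p\le3),\qquad\int_\Sigma|\nabla U_n|^2\le Cn^2,\qquad\int_\Sigma|\partial_tU_n|^2\le Cn^8 .
\]
Interpolating between $L^2$ and $H^1$, we obtain for $g=U_n|_\Sigma$
\begin{align*}
\|g\|_*^2&\le C\|g\|_{L^2(\Sigma)}\|g\|_{L^2(0,T;H^1(\Gamma))}+C\|g\|_{L^2(\Sigma)}^{3/2}\|g\|_{H^1(0,T;L^2(\Gamma))}^{1/2}\\
&\le C\big(n^{-1/2}+n^{-1/4}\big).
\end{align*}
Hence $\Lc(U_n)\to0$.
\end{proof}

Thus, for the class of three-dimensional domains in \cite{AGVM}, no proof can give \eqref{eq:target} with a constant independent of the network, even for small $\varepsilon$ and fixed complexity. By \eqref{eq:main}, adding $\int_\Sigma|u_N|^3$ to the loss restores a uniform constant.

\end{document}
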